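# SMALL PROXIMAL TERMS IN THE METHOD OF MULTIPLIERS: SHARP ESTIMATES AND A DISCONTINUITY IN THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar's proximal multiplier method becomes the Hestenes–Powell method when its weight $\mu$ is set to $0$. We compare the two as $\mu\searrow0$, for exact steps and a fixed penalty parameter, assuming that the inverse of the Kuhn–Tucker operator has a finite Lipschitz constant at the origin. The constant in Rockafellar's rate estimate is within $O(\mu^{2/3})$ of its limit. The R-linear rate exceeds the worst one-step ratio of the Hestenes–Powell method by at most $O(\mu)$. Examples show that neither exponent can be raised in these estimates.

The actual rates of the two methods need not approach each other at all. On a convex program with two variables and two linear constraints, the Hestenes–Powell method converges superlinearly from every starting point. The R-linear rate of the proximal method, from almost every starting point near the solution, tends instead to a prescribed number in $(0,1)$.

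## 1. INTRODUCTION

Consider the problem

$$\text{minimize } f_0(x)\ \text{ subject to }\ x\in X,\quad f_i(x)\le0\ \ (i=1,\dots,m),\tag{P}$$

where $X$ is a nonempty closed convex set in a real Hilbert space $H$ and the $f_i$ are differentiable and convex. Its augmented Lagrangian is

$$L(x,y,c)=f_0(x)+\frac1{2c}\sum_{i=1}^m\big(\max\{0,y_i+cf_i(x)\}^2-y_i^2\big).$$

For fixed $c>0$ and $\mu\ge0$ we study the iteration

$$x^{k+1}\in\arg\min_{x\in X}\Big\{L(x,y^k,c)+\frac{\mu^2}{2c}|x-x^k|^2\Big\},\qquad y_i^{k+1}=\max\{0,y_i^k+cf_i(x^{k+1})\}.\tag1$$

The case $\mu=0$ is the usual multiplier method. The case $\mu>0$ is the proximal multiplier method, which Rockafellar introduced for $\mu=1$ in [2] and for general $\mu$ in [1].

Suppose there is a unique Kuhn–Tucker pair $\bar z=(\bar x,\bar y)$. Write $z^k=(x^k,y^k)$ and $|(x,y)|_\mu=(\mu^2|x|^2+|y|^2)^{1/2}$. According to [1, Theorems 1 and 2], for $\mu>0$ one has

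$$\limsup_{k\to\infty}\frac{|z^{k+1}-\bar z|_\mu}{|z^k-\bar z|_\mu}\le\frac{a_\mu}{(a_\mu^2+c^2)^{1/2}},\tag2$$

where $a_\mu$ is a Lipschitz constant whose definition is recalled in §2. The multipliers of the usual method obey the same estimate with a constant $a_D$ belonging to the dual problem. Proposition 3 of [1] states that $a_\mu\to a_D$ as $\mu\searrow0$, provided $H$ is finite-dimensional and $a_S=a_1$ is finite. This suggests that a small proximal term costs almost nothing in speed. We determine how far that conclusion can be taken, assuming always that $a_S<\infty$.

In §3 we prove, in any Hilbert space, that

$$0\le a_\mu-a_D\le12\,(a_D^2a_S\mu^2)^{1/3}+5a_S\mu\qquad(0<\mu\le1).$$

The leading term is attained up to an absolute factor, for all small $\mu$, by a program with two variables and one linear constraint.

In §4 we turn from the estimate to the iterates. Their R-linear rate is at most $q+O(\mu)$, where $q\le a_D/(a_D^2+c^2)^{1/2}$ is the worst one-step ratio of the usual method near $\bar y$. An excess of order $\mu$ does occur, on programs that depend on $\mu$ but have $q$ fixed and $a_S$ bounded.

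The main example, in §5, shows that $q$ cannot be replaced by the rate at which the usual method really converges. On that example the usual method converges faster than any finite order from every starting point. The rate of the proximal method tends to $a_D/(a_D+c)$, and $a_D$ can be prescribed. Two constraints suffice for this, and one does not.

All the examples have $X=H=\mathbb R^2$, linear constraints, and an objective with Lipschitz gradient. Exact steps satisfy the stopping rules of [1], so the examples apply to the algorithms stated there. The upper bounds also cover the variational inequalities of [1, §5].

Estimates of type (2) go back to [3]. Luque [4] and Leventhal [5] extended them to nonunique solutions. Tao and Yuan [6] and Gu and Yang [7] studied their optimality over classes of monotone operators. Varying proximal weights are used by Li, Sun and Toh [8], and semidefinite proximal terms are treated by Li, Rockafellar and Sun [9]. We know of no earlier quantitative form of the limit $a_\mu\to a_D$, and of no earlier example in which the rate is discontinuous at $\mu=0$ although $a_S<\infty$. Our upper bounds use Minty's parametrization [10] to get a square-root estimate in the manner of Brøndsted and Rockafellar [11]. Convex counterexamples for other algorithms have been built scale by scale, by a different technique, by Bolte and Pauwels [12].

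## 2. MONOTONE OPERATORS AND THE MULTIPLIER STEP

Let $A=\nabla f_0$, or more generally let $A:H\to H$ be monotone and continuous from the norm topology to the weak topology. With $f=(f_1,\dots,f_m)$, put

$$T(x,y)=\Big(A(x)+\sum_iy_i\nabla f_i(x)+N_X(x)\Big)\times\Big(-f(x)+N_{\mathbb R^m_+}(y)\Big),$$

where $N_X$ and $N_{\mathbb R^m_+}$ denote normal cones. This operator is maximal monotone [1, §2], and its zeros are the Kuhn–Tucker pairs. The iteration (1) is equivalent to

$$\Big(\frac{\mu^2}{c}(x^k-x^{k+1}),\ \frac1c(y^k-y^{k+1})\Big)\in T(x^{k+1},y^{k+1}),\tag3$$

which also defines the method for general $A$. For $\mu>0$ the step $z^k\mapsto z^{k+1}$ is a resolvent in the norm $|\cdot|_\mu$. It is therefore nonexpansive in that norm, and the errors $Z_k=|z^k-\bar z|_\mu$ satisfy

$$Z_{k+1}^2+|z^{k+1}-z^k|_\mu^2\le Z_k^2.\tag4$$

Translate so that $\bar x=0$, write $\eta=y-\bar y$, and let

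$$G=\{(x,\eta,v,u)\mid (v,u)\in T(x,\bar y+\eta)\}.$$

The constant $a_\mu$ is the infimum of the numbers $\alpha$ such that

$$|(\mu x,\eta)|\le\alpha\,|(v/\mu,u)|$$

for all elements of $G$ with $(v,u)$ sufficiently small. The constant $a_D$ is the infimum of the $\alpha$ such that $|\eta|\le\alpha|u|$ for all $(x,\eta,0,u)\in G$ with $u$ sufficiently small. For (P) this agrees with the dual constant of [1], by formula (29) there. Clearly $a_D\le a_\mu$.

**It is assumed throughout that $a_S=a_1<\infty$.** Then $\bar z$ is the only zero of $T$, and (3) and (4) give $Z_k\to0$ when $\mu>0$.

**Proposition 1.** *(a) Every sufficiently small $(v,u)$ occurs in an element of $G$.*

*(b) Let $\lambda>0$. For every sufficiently small $p\in\mathbb R^m$ there is an element $(x,\eta,0,u)\in G$ with $\eta+\lambda u=p$. Here $\eta$ is unique and $|u|\le|p|/\lambda$.*

**Proof.** (a) Let $w=(v,u)$ and $\varepsilon>0$. By Minty's theorem there is a $z$ with $w-\varepsilon z\in T(\bar z+z)$. Monotonicity gives $\varepsilon|z|\le|w|$. If $w$ is small, the finiteness of $a_S$ therefore keeps $z$ bounded as $\varepsilon\searrow0$. Take a weakly convergent subsequence. The graph of $T$ is closed under weak convergence of arguments and strong convergence of values, and (a) follows.

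(b) Minty's theorem, in an equivalent inner product, gives $(x,\eta,-\varepsilon x,u)\in G$ with $\eta+\lambda u=p$. By monotonicity $u\cdot\eta\ge\varepsilon|x|^2$, so

$$|\eta|^2+2\lambda\varepsilon|x|^2+\lambda^2|u|^2\le|p|^2.$$

Thus $\varepsilon x\to0$ and $|u|\le|p|/\lambda$. For small $p$ it follows that $x$ stays bounded, and we pass to the limit as before. Uniqueness of $\eta$ follows from monotonicity. ∎

For $\lambda=c$ write $\eta=P(p)$. By (3), the usual multiplier method near $\bar y$ is $\eta^{k+1}=P(\eta^k)$. The map $P$ is monotone and nonexpansive, and $P(0)=0$. Put

$$q=\limsup_{p\to0}|P(p)|/|p|.$$

Since $|\eta|^2+c^2|u|^2\le|\eta+cu|^2\le(|\eta|+c|u|)^2$ for $(x,\eta,0,u)\in G$, we have

$$\frac{a_D}{a_D+c}\le q\le\frac{a_D}{(a_D^2+c^2)^{1/2}}.$$

For $\mu>0$ the *R-linear rate* of the method is

$$r_\mu=\sup_{z^0}\ \limsup_{k\to\infty}Z_k^{1/k}.$$

We define $r_0$ in the same way from $|y^k-\bar y|$, for the usual method started near $\bar y$.

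## 3. THE LIPSCHITZ CONSTANTS FOR SMALL $\mu$

**Theorem 1.** *For $0<\mu\le1$,*

$$a_D\le a_\mu\le a_D+12\,(a_D^2a_S\mu^2)^{1/3}+5a_S\mu.\tag5$$

**Proof.** Fix $\alpha>a_D$ and $\sigma>a_S$ with $\sigma\ge\alpha$. Let $(x,\eta,v,u)\in G$, with $r=|(v/\mu,u)|$ positive and small. Proposition 1(b) gives $(x',\eta',0,u')\in G$ with

$$\eta'+\alpha u'=\eta+\alpha u.$$

All the elements of $G$ used below have last two components of size $O(r)$, so the bounds with constants $\alpha$ and $\sigma$ apply to them. These bounds and the monotonicity inequalities are homogeneous. We may therefore divide every vector by $r$ and compute as if $r=1$.

Put $s=|v|/\mu\le1$, $e=|u-u'|$ and $\kappa=\mu\sigma/\alpha$. Then $|u|\le1-s^2/2$, $|x|\le\sigma$ and $|x'|\le\sigma(1+e)$. From $|\eta-\eta'|=\alpha e$, from $|\eta'|\le\alpha|u'|$ and from monotonicity, we obtain

$$|\eta|\le\alpha(1-s^2/2+2e),\qquad \alpha e^2\le v\cdot(x-x').\tag6$$

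In particular $e^2\le\kappa(2+e)$, so $e\le2\max\{1,\kappa\}$. If $\kappa\ge1$, or if $v=0$ (in which case $e=0$), it follows that

$$|(\mu x,\eta)|\le\alpha+5\mu\sigma.$$

Suppose now that $\kappa<1$ and $v\ne0$. Then $e\le2$, $|\eta|\le5\alpha$ and $|u'|\le3$. Let $n=v/|v|$ and $t=(\alpha/\sigma)^{1/2}\le1$. Proposition 1(a) gives elements

$$(x'',\eta'',0,-u),\qquad(x^+,\eta^+,tn,0),\qquad(x^-,\eta^-,-tn,0)$$

of $G$. Monotonicity yields

$$\begin{aligned}
(v-tn)\cdot(x-x^+)+u\cdot(\eta-\eta^+)&\ge0,&\qquad -tn\cdot(x''-x^+)-u\cdot(\eta''-\eta^+)&\ge0,\\
tn\cdot(x'-x^-)+u'\cdot(\eta'-\eta^-)&\ge0,&\qquad tn\cdot(x''-x^-)-u\cdot(\eta''-\eta^-)&\ge0.
\end{aligned}$$

Adding the four inequalities, we find

$$\begin{aligned}
tn\cdot(x-x')&\le v\cdot(x-x^+)+2tn\cdot(x^+-x^-)+u\cdot(\eta-2\eta'')+u'\cdot\eta'+(u-u')\cdot\eta^-\\
&\le2\alpha+4\alpha+7\alpha+9\alpha+e\sigma t.
\end{aligned}$$

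By (6), therefore, $e^2\le\gamma s+\kappa e$ with $\gamma=22\mu(\sigma/\alpha)^{1/2}$. Hence $e\le\kappa+(\gamma s)^{1/2}$. The maximum of $2(\gamma s)^{1/2}-s^2/2$ over $s\ge0$ is $\frac32\gamma^{2/3}$, and $\frac32\,22^{2/3}<12$. The first part of (6) now gives

$$|(\mu x,\eta)|\le\mu\sigma+|\eta|\le\alpha+12(\alpha^2\sigma\mu^2)^{1/3}+3\mu\sigma.$$

Let $\alpha\searrow a_D$ and $\sigma\searrow a_S$. ∎

The last term in (5) is needed: for the problem of minimizing $x\in\mathbb R$ subject to $-x\le0$, one has $a_D=0$ and $a_\mu=\mu$. To show that the middle term is needed, we add small, slightly tilted facets to a convex function in a way that leaves the dual problem unchanged near its solution.

**Proposition 2.** *Let $0<\delta_j\le1/20$ and $0<s_{j+1}\le\frac23s_j$ for $j=0,1,\dots$. There is a convex function $h\ge0$ on $\mathbb R^2$, with Lipschitz gradient and $h(0)=0$, such that*

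*(a) $\partial_2h(x)=0$ implies $\partial_1h(x)=x_1$;*

*(b) $|\partial_1h(x)|\le\frac54|x_1|$ and $|x_2|\le\max\{3|x_1|,\frac92|\partial_2h(x)|\}$ for all $x$;*

*(c) $\nabla h=s_j(1,\delta_j^2)$ at the point $s_j(1-\delta_j,\frac34)$, for every $j$.*

**Proof.** Let $N$ be the norm whose unit ball is the convex hull of the unit discs centered at $(0,\pm1)$. Thus $N(x)=|x_1|$ if $|x_2|\le|x_1|$, and $N(x)=|x|^2/(2|x_2|)$ otherwise. In either case $N(x)\ge\max\{|x_1|,|x_2|/2\}$. The function $g=N^2/2$ has gradient $(x_1,0)$ in the first case, and

$$\nabla g(x)=N(x)\Big(\frac{x_1}{|x_2|},\ \frac{x_2^2-x_1^2}{2x_2^2}\operatorname{sgn}x_2\Big)$$

in the second. So $\nabla g$ is Lipschitz, say with constant $L_0$, and $g$ satisfies (a) and (b).

Define

$$l_j(x)=s_jx_1-\tfrac12s_j^2+s_j\delta_j^2x_2,\qquad D_j=\{x\mid l_j(x)>g(x)\}.$$

By homogeneity it suffices to examine $D_j$ when $s_j=1$. Then

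$$l_j-g\le\delta_j^2x_2-\tfrac12(x_1-1)^2,\qquad l_j-g\le2\delta_j^2N-\tfrac12(N-1)^2.$$

On $D_j$ the second inequality gives $N<1.2$, and the first then gives $x_2>0$ and $|x_1-1|<0.2$. For general $s_j$ we conclude that

$$0.8s_j<x_1<1.2s_j,\qquad0<x_2<3x_1,\qquad l_j-g\le3s_j^2\delta_j^2\qquad\text{on }D_j.\tag7$$

In particular the sets $D_j$ are disjoint and accumulate only at $0$.

Let $\Theta_j(t)=0$ for $t\le0$, and let $\Theta_j'(t)=\min\{1,4t/(s_j\delta_j)^2\}$ for $t\ge0$. Put

$$h=g+\sum_j\Theta_j(l_j-g)=\sup_j\,[\,g+\Theta_j(l_j-g)\,].$$

The function in brackets equals $\sup_{0\le\theta\le1}[(1-\theta)g+\theta l_j-\Theta_j^*(\theta)]$, so $h$ is convex. Outside the sets $D_j$ we have $\nabla h=\nabla g$. On $D_j$,

$$\nabla h=(1-\theta)\nabla g+\theta s_j(1,\delta_j^2),\qquad\theta=\Theta_j'(l_j-g)\in(0,1].$$

With (7), this shows that $\partial_2h>0$ on $D_j$, and (a) and (b) follow. At the point named in (c) we have $l_j-g=s_j^2\delta_j^2/4$, so $\theta=1$ there.

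Finally, apply the inequality $|\nabla F|^2\le2L_0(F-\min F)$ to $F=g-l_j$. By (7) it gives $|\nabla g-\nabla l_j|^2\le6L_0s_j^2\delta_j^2$ on $D_j$. The map $\nabla h$ is continuous, and is locally Lipschitz away from $0$. Its derivative has norm at most $L_0+24L_0$ almost everywhere, so $\nabla h$ is Lipschitz. ∎

Given such an $h$, and numbers $a>0$ and $b\ge\max\{1,a\}$, consider the program

$$\text{minimize }\ x_1+\tilde h(x)\ \text{ subject to }-x_1\le0,\qquad\tilde h(x)=a\,h\big(x_1,\,x_2/\sqrt{ab}\,\big).\tag8$$

**Theorem 2.** *The program (8) has $a_D=a$ and $4b\le a_S\le6b$. If every point of $(0,1/20]$ is a cluster point of $\{\delta_j\}$, then for all sufficiently small $\mu$,*

$$a_\mu\ge a_D+\tfrac16\,(a_D^2a_S\mu^2)^{1/3}.$$

**Proof.** A Kuhn–Tucker pair is $\bar x=0$, $\bar y=1$. The elements of $G$ with $y>0$ are described by

$$u=x_1,\qquad v=\nabla\tilde h(x)-(\eta,0).\tag9$$

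For these, with $w=(v,u)$, Proposition 2(b) gives

$$|x_1|\le b|w|,\qquad|x_2|\le\tfrac92b|w|,\qquad|\eta|\le2b|w|.$$

The equations (9) are solvable for every $w$, because $h\ge g$ grows quadratically. Since $T^{-1}(w)$ is convex, the bound on $\eta$ shows that for small $w$ it contains no point with $y=0$. Hence $a_S\le6b$. Taking $x_1=\eta=0$ gives $|x_2|=4b|w|$, so $a_S\ge4b$. If $v=0$, Proposition 2(a) gives $\eta=au$. Thus $a_D=a$.

The points in Proposition 2(c) provide elements of $G$ with

$$\eta=as_j,\qquad u=s_j(1-\delta_j),\qquad v=\big(0,\ s_j\delta_j^2\sqrt{a/b}\,\big).$$

Therefore, for every $\delta\in(0,1/20]$,

$$a_\mu\ge a\Big[(1-\delta)^2+\frac{a\delta^4}{b\mu^2}\Big]^{-1/2}.$$

For small $\mu$ we may take $\delta=(b\mu^2/a)^{1/3}$. Then

$$a_\mu\ge a(1-\delta+\delta^2)^{-1/2}\ge a+\tfrac13a\delta=a+\tfrac13(a^2b\mu^2)^{1/3}.$$

Since $b\ge a_S/6$, the assertion follows. ∎

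The objective in this example is not twice continuously differentiable, and it could not be.

**Proposition 3.** *Suppose $H$ is finite-dimensional, $X$ is polyhedral, $A$ is $C^1$, and $f_1,\dots,f_m$ are $C^2$. Then $a_\mu^2=a_D^2+O(\mu^2)$.*

**Proof.** The operator $T$ is the sum of a $C^1$ map and the normal cone operator of a polyhedron. Replace the map by its linearization at $\bar z$. Near the origin, this replaces $G$ by a finite union $\tilde G$ of polyhedral cones (cf. [13]). It changes $(v,u)$ by $o(|(x,\eta)|)$, which is $o(|(v,u)|)$ because $a_S<\infty$. Hence $G$ and $\tilde G$ have the same constant $a_\mu$ for every $\mu>0$.

Letting $\mu\searrow0$ and using Theorem 1, we see that $|\eta|\le a_D|u|$ for the elements of $\tilde G$ with $v=0$. By Hoffman's bound [14], applied to each cone, every element of $\tilde G$ lies within a constant times $|v|$ of such an element. So on $\tilde G$, for some constant $C$,

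$$|\eta|\le a_D|u|+C|v|\le(a_D^2+C^2\mu^2)^{1/2}\,|(v/\mu,u)|.$$

Also $|x|\le a_S|(v/\mu,u)|$ on $\tilde G$ when $\mu\le1$. Thus $a_\mu^2\le a_D^2+(C^2+a_S^2)\mu^2$. ∎

## 4. APPLICATION TO RATES OF CONVERGENCE

By Theorem 2, the right side of (2) can exceed its limit by a quantity of order $\mu^{2/3}$. The iterates cannot sustain a loss of that size.

**Theorem 3.** *(a) Let $0<\mu\le1$. If $a_D>0$, then*

$$r_\mu\le q+\frac{3a_S}{cq}\,\mu.\tag{10}$$

*If $a_D=0$, then $r_\mu\le5a_S\mu/c$.*

*(b) Let $c=1$. For every sufficiently small $\mu>0$ there is a program of the form (8) with*

$$a_D=1,\qquad a_S\le6,\qquad r_0=q=\tfrac12,\qquad r_\mu\ge\tfrac12+\tfrac18\mu.$$

**Proof.** (a) The case $a_D=0$ follows from (2) and (5). In general, fix $\kappa>a_S/c$ and $q'>q$, and let $k$ be large. By (3) and (4), $|x^{k+1}|\le\kappa Z_k$.

Proposition 1(b) gives $(x',\eta',0,u')\in G$ with $\eta'+cu'=\eta^k$. Here $\eta'=P(\eta^k)$ and $|x'|\le\kappa Z_k$. By (3), the proximal step carries $(x',\eta^k)$ to $(x',\eta')$. That step is nonexpansive, so $|\eta^{k+1}-\eta'|\le\mu|x^k-x'|$. Consequently

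$$|\eta^{k+1}-P(\eta^k)|\le2\kappa\mu Z_{k-1},\qquad\mu|x^{k+1}|\le\kappa\mu Z_k.\tag{11}$$

It follows that $Z_{k+1}\le q'Z_k+3\kappa\mu Z_{k-1}$. The positive root of $\lambda^2=q'\lambda+3\kappa\mu$ is at most $q'+3\kappa\mu/q'$. Letting $q'\searrow q$ and $\kappa\searrow a_S/c$ gives (10).

(b) Consider the equation

$$\big(1-\mu\sqrt{3t/4}\,\big)\big(t^{-1}+\mu^2t\big)=1.$$

For small $\mu$ the left side exceeds $1$ at $t=\frac12$. At $t=1-\mu/2$ it equals $1-\frac12(\sqrt3-1)\mu+O(\mu^2)<1$. Choose a root $t$ between these values and put

$$\delta=\mu\sqrt{3t/4},\qquad\lambda=(1+t)^{-1}\in\big[\tfrac12+\tfrac18\mu,\ \tfrac23\big].$$

Form (8) with $a=b=1$, $s_j=\lambda^j$ and $\delta_j=\delta$. Theorem 2 gives the stated values of $a_D$ and $a_S$. Near the solution $v=0$ implies $\eta=u$, so $P(p)=p/2$ and $r_0=q=\frac12$.

Now let

$$x^k=\lambda^k(1-\delta,\tfrac34),\qquad\eta^k=\lambda^k(1-\delta)/t.$$

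Then $\eta^k-\eta^{k+1}=x_1^{k+1}$. By Proposition 2(c) and the choice of $t$,

$$\nabla h(x^{k+1})-(\eta^{k+1},0)=\lambda^{k+1}\Big(1-\frac{1-\delta}t,\ \delta^2\Big)=\mu^2t\,x^{k+1}=\mu^2(x^k-x^{k+1}).$$

In view of (9), this sequence satisfies (3). Hence $r_\mu\ge\lambda$. ∎

## 5. A DISCONTINUITY AT $\mu=0$

Theorem 3 gives $\limsup_{\mu\searrow0}r_\mu\le q$, and of course $r_0\le q$. We now show that the first inequality can be an equality with $q>0$ while $r_0=0$.

The example has a direction in which convergence is slow over long ranges of scales. Between these ranges, a very weak term turns the usual method into a cone where it never meets the slow direction again. With $\mu>0$ the iterates oscillate, and this keeps bringing them back.

**Theorem 4.** *Let $a>0$. There is a program (P) with $X=H=\mathbb R^2$, two linear constraints, an objective with Lipschitz gradient, $a_S<\infty$ and $a_D=a$, such that the following hold for every $c>0$.*

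*(a) Every sequence generated by the usual multiplier method converges to $\bar y$. Unless it reaches $\bar y$ in finitely many steps, it satisfies, for all large $k$,*

$$|y^{k+1}-\bar y|\le7\exp\Big(-\frac{c}{6\,|y^k-\bar y|}\Big).$$

*(b) Let $0<\mu\le a/2$ and $\nu=\frac12\big(a+\sqrt{a^2-4\mu^2}\,\big)$. For almost every $z^0$ with $|z^0-\bar z|_\mu<1$, the proximal multiplier method satisfies*

$$\limsup_{k\to\infty}|y^k-\bar y|^{1/k}\ge\frac{\nu}{\nu+c}\ge\frac a{a+2c}.$$

*(c) One has $r_0=0$, whereas $\lim_{\mu\searrow0}r_\mu=q=a/(a+c)$.*

**Proof.** *The program.* Let $E(t)=\exp(-1/t^2)$, and let $E^i$ denote its $i$-th iterate. Define $\omega_1>\tau_1>\omega_2>\tau_2>\cdots$ by

$$\omega_1=1,\qquad n_j=\lceil1/\omega_j\rceil,\qquad\tau_j=\exp(-n_j^6),\qquad\omega_{j+1}=E^4(\tau_j^2).$$

For $t\le0$ put $\varphi(t)=\psi(t)=0$. For $t>0$ put

$$\varphi(t)=a\cdot\operatorname{meas}\Big([0,t]\cap\bigcup_j[\tau_j,\omega_j]\Big),\qquad\psi(t)=e^{-1/t}.$$

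Both functions are nondecreasing and Lipschitz. Writing $t_\pm=\max\{\pm t,0\}$, we have

$$|\varphi(t)-at_+|\le a\tau_j\quad(t\le\omega_j),\qquad0\le\varphi(t)\le a\omega_{j+1}\quad(t\le\tau_j).\tag{12}$$

Let $d_0=(1,0)$, $d_1=(1,1)$ and $d_2=(-2,5)$. Let $h$ be the convex function with $h(0)=0$ and

$$\nabla h(x)=\varphi(x_1)d_0+F(x),\qquad F(x)=\psi(d_1\cdot x)\,d_1+\psi(d_2\cdot x)\,d_2.$$

Then $h\ge0$, $\nabla h$ is Lipschitz, and

$$|F(x)|\le7\psi(6|x|)=o(|x|).\tag{13}$$

The program is

$$\text{minimize }\ x_1+x_2+h(x)\ \text{ subject to }\ -x_1\le0,\ \ -x_2\le0.$$

Its Kuhn–Tucker pair is $\bar x=0$, $\bar y=(1,1)$. The elements of $G$ with $y>0$ are given by

$$x=u,\qquad\eta=\nabla h(u)-v.$$

By convexity of $T^{-1}(v,u)$, there are no others when $(v,u)$ is small. Thus $a_S<\infty$. We have $0\le\varphi(t)\le at_+$ and $\varphi(\omega_j)/\omega_j\to a$. Together with (13), this gives

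$$a_D=a,\qquad q=\limsup_{u\to0}\frac{|\nabla h(u)|}{|\nabla h(u)+cu|}=\frac a{a+c}.$$

So (c) will follow from (a), (b) and (10).

*Proof of (a).* The augmented Lagrangian is coercive in $x$, so the method is well defined. It is the proximal point algorithm for the dual problem, and hence $y^k\to\bar y$ [2]. Assume that $\eta^k\ne0$ for all $k$. For large $k$ we have $y^{k+1}>0$, and so

$$\eta^{k+1}=\nabla h(x^{k+1}),\qquad cx^{k+1}=\eta^k-\eta^{k+1},\qquad|\eta^{k+1}|^2+c^2|x^{k+1}|^2\le|\eta^k|^2.\tag{14}$$

Consider the closed convex cones

$$K_0=\operatorname{cone}\{d_0,d_1,d_2\}\ \supset\ K_1=\operatorname{cone}\{d_1,d_2\}\ \supset\ K_2=\{\alpha d_1+\beta d_2\mid0\le\alpha\le\beta\}.$$

Always $\nabla h(x)\in K_0$ and $F(x)\in K_1$. Moreover $F(x)\in K_2$ if $(d_2-d_1)\cdot x\ge0$.

Checking generators shows that the linear functions

$$d_1\cdot\eta,\qquad(d_2-d_1)\cdot\eta,\qquad-\eta_1$$

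are positive on the nonzero vectors of $K_0$, $K_1$, $K_2$ respectively. By compactness there is a $\gamma>0$ such that each of them is at least $\gamma|\eta|$ whenever $\eta$ is within distance $\gamma|\eta|$ of the corresponding cone. In that case we say $\eta$ is *near* the cone.

First, suppose $k$ is large and $\eta^k$ is near $K_2$. By (13) and (14),

$$cx_1^{k+1}+\varphi(x_1^{k+1})=\eta_1^k-F_1(x^{k+1})\le-\gamma|\eta^k|+o(|\eta^k|)<0.$$

Hence $x_1^{k+1}<0$ and $\eta^{k+1}=F(x^{k+1})=o(|\eta^k|)$. Then $cx^{k+1}=\eta^k+o(|\eta^k|)$. As $\eta^k$ is also near $K_1$, we get $(d_2-d_1)\cdot x^{k+1}>0$, and so $\eta^{k+1}\in K_2$. By induction, $\eta^{l+1}=F(x^{l+1})$ for all $l\ge k$, and (13) and (14) give the inequality in (a). It remains to show that $\eta^k$ is near $K_2$ for arbitrarily large $k$.

We need a lower bound for a single step. Let $k$ be large, so that $\eta^k\in K_0$. If $|\eta^{k+1}|\le\gamma|\eta^k|/4$, then $c\,d_1\cdot x^{k+1}\ge\gamma|\eta^k|/2$, and hence

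$$\sqrt2\,|\eta^{k+1}|\ge d_1\cdot\nabla h(x^{k+1})\ge2\psi\big(\gamma|\eta^k|/(2c)\big).$$

Whether or not this case occurs, we conclude that

$$|\eta^{k+1}|\ge E(|\eta^k|)\quad\text{for all large }k.\tag{15}$$

Now let $k=k(j)$ be the first index with $|\eta^k|\le\tau_j^2$, and let $j\to\infty$. Then $k\to\infty$. For $l=k+1$ and $l=k+2$, (14) gives $|x^l|\le\tau_j$, and (15) gives $|\eta^l|\ge E^3(\tau_j^2)$. By (12),

$$|\eta^l-F(x^l)|=\varphi(x_1^l)\le a\omega_{j+1}\le aE(|\eta^l|)=o(|\eta^l|).\tag{16}$$

Thus $\eta^{k+1}$ is near $K_1$. By (16), (13) and (14), also $\eta^{k+2}=o(|\eta^{k+1}|)$. Therefore $cx^{k+2}=\eta^{k+1}+o(|\eta^{k+1}|)$, which gives $F(x^{k+2})\in K_2$. By (16) again, $\eta^{k+2}$ is near $K_2$. This proves (a).

*Proof of (b).* By (4), the iteration maps the ball $U=\{z\mid|z-\bar z|_\mu<1\}$ into itself. On this ball $y>0$, so (3) reads

$$\eta^{k-1}=\eta^k+cx^k,\qquad x^{k-1}=x^k+\frac c{\mu^2}\big(\nabla h(x^k)-\eta^k\big).\tag{17}$$

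Thus $z^{k-1}=W(z^k)$ for a map $W$ of $\mathbb R^4$ with some Lipschitz constant $\Lambda\ge1$. Put

$$s_k=x_1^k,\qquad t_k=\eta_1^k,\qquad\ell_k=t_k-(\mu^2/\nu)s_k,\qquad\beta=(2\Lambda^4)^{-1}.$$

The starting points in $U$ for which $|s_k|<\beta^k$ or $|\ell_k|<\beta^k$ lie in the image under $W^k$ of two slabs in $U$ of width $O(\beta^k)$. They therefore form a set of measure $O(\Lambda^{4k}\beta^k)=O(2^{-k})$. By the Borel–Cantelli lemma, almost every $z^0\in U$ satisfies

$$|s_k|\ge\beta^k\quad\text{and}\quad|\ell_k|\ge\beta^k\quad\text{for all large }k.\tag{18}$$

Fix such a starting point.

By (2) the convergence is at least linear, so $|x^k|\le k^{-3}$ for large $k$. Let $j$ be large, write $n=n_j$, and restrict $k$ to the range $n\le k\le n^3$. There $|s_k|\le\omega_j$ and $\tau_j\le e^{-k^2}$. By (12), (13) and (17),

$$t_{k-1}=t_k+cs_k,\qquad t_k=a(s_k)_++\frac{\mu^2}c(s_k-s_{k-1})+e_k,\qquad e_k=O(e^{-k^2}).\tag{19}$$

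By (18), the error $e_k$ is negligible in comparison with both $|s_k|$ and $|\ell_{k-1}|$.

Put $\rho=\nu/(\nu+c)$. Since $\nu+\mu^2/\nu=a$, the equations (19) give

$$\ell_k=\rho\,\ell_{k-1}+(1-\rho)\big(a(s_k)_-+e_k\big).\tag{20}$$

Fix $\theta\in(0,\rho)$. For large $j$, the following hold in the range $n\le k\le n^3$.

(i) If $\ell_{k-1}>0$, then $\ell_k\ge\theta\ell_{k-1}$. This follows from (20).

(ii) If $s_k>0$, then $|\ell_k|\ge\theta|\ell_{k-1}|$. This also follows from (20).

(iii) If $s_{k-1}<0<s_k$, then $\ell_k>0$. Indeed, (19) gives $\ell_k\ge\nu s_k+e_k$.

(iv) At most $M$ consecutive terms $s_k$ are negative, where $M$ does not depend on $j$. To see this, put $\zeta_k=t_k+i\mu s_k\in\mathbb C$. If $s_k<0$, then (19) gives

$$\zeta_{k-1}=(1-ic/\mu)\zeta_k+i(c/\mu)e_k=\big(1-ic/\mu+o(1)\big)\zeta_k.$$

Along a run of negative terms, $\arg\zeta_k$ stays in $(-\pi,0)$ and increases at each step by at least $\frac12\arctan(c/\mu)$. This bounds the length of the run.

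If $s_k>0$ for all $k$ with $n<k\le n^2$, then (ii) and (18) give

$$|\ell_{n^2}|\ge\beta^n\theta^{n^2}.$$

Otherwise one of these terms is negative. By (iv) and (iii), $\ell_k>0$ for some $k$ with $n<k\le n^2+M$. Then (i) and (18) give

$$\ell_{n^3}\ge\beta^{n^2+M}\theta^{n^3}.$$

One of these two estimates holds for every large $j$, so $\limsup|\ell_k|^{1/k}\ge\theta$. Finally,

$$\ell_k=t_k-\frac{\mu^2}{c\nu}(t_{k-1}-t_k),$$

and hence $\limsup|t_k|^{1/k}\ge\theta$ as well. Letting $\theta\nearrow\rho$ proves (b). ∎

The number of constraints in Theorem 4 is the least possible.

**Proposition 4.** *Let $m=1$. Suppose that, from every starting point near $\bar y$, the usual multiplier method either terminates or satisfies $|y^{k+1}-\bar y|=o(|y^k-\bar y|)$. Then $r_\mu\to0$ as $\mu\searrow0$.*

**Proof.** Suppose instead that $r_\mu>\theta>0$ for arbitrarily small $\mu$. Fix $\kappa>a_S/c$, and take such a $\mu\le1$ with $5\kappa\mu\le\theta^3/2$. Some sequence of the proximal method has $\limsup Z_k^{1/k}>\theta$. For that sequence $Z_{k+2}\ge\theta^3Z_{k-1}>0$ infinitely often. For large $k$ of this kind, (11) and the nonexpansiveness of $P$ give

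$$|P^2(\eta^k)|\ge Z_{k+2}-5\kappa\mu Z_{k-1}\ge\tfrac12\theta^3Z_{k-1}.$$

So there are nonzero numbers $p_j\to0$ with $|P^2(p_j)|\ge\frac12\theta^3|p_j|$. Passing to a subsequence, we may suppose they have one sign, say positive.

Since $P$ is nondecreasing and $P(0)=0$, it follows that $P(p)>0$ for all small $p>0$. A sequence $t_{k+1}=P(t_k)$ with $t_0$ small and positive therefore tends to $0$ without terminating. For large $j$, let $k$ be the first index with $t_k\le p_j$. Then $t_k\ge P(p_j)$, and so

$$t_{k+1}\ge P^2(p_j)\ge\tfrac12\theta^3t_k.$$

This contradicts the hypothesis as $j\to\infty$. ∎

**Remark.** Theorem 4 is consistent with [1], where the passage to the limit concerns upper bounds. The lower bound in part (b) is an upper limit, realized over long stretches of iterations. It excludes every estimate $|y^k-\bar y|\le C\theta^k$ with $\theta<\nu/(\nu+c)$, but does not say that every step is slow. The objective in Theorem 4 is not $C^2$, and we leave open whether $r_\mu$ can be discontinuous at $\mu=0$ under the hypotheses of Proposition 3.
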